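\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\ah}{\mathrm{ah}}

\title{The price of block structure for symmetric and ah-symmetric generalized inverses: arbitrary rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized inverse of a rank-$r$ matrix $A$ has at least $r$ nonzero rows. The symmetric and ah-symmetric ones with exactly $r$ are the symmetric block solutions and the column block solutions. Xu, Fampa and Lee studied their (vector) 1-norm for $r\le2$. They asked what approximation ratio the best such solution achieves for general $r$, and when it is optimal.

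We prove that the ratio can be $\Omega(r^{5/4})$ for symmetric blocks and $\Omega(r^{3/4})$ for column blocks, even if $A$ has positive entries. When $s$ extra nonzero rows are allowed, with $s$ between $\sqrt r$ and a constant fraction of $r$, we determine the worst-case ratios for reflexive generalized inverses: they are $\Theta(r^2/s^{3/2})$ and $\Theta(r/\sqrt s)$. These ratios are achieved in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, all of our lower bounds also apply to polynomial-time algorithms that are compared only with the best block solution.

For the second question, we give sign conditions under which, in every rank, a block solution that no single swap improves is a 1-norm minimizer. In the symmetric case they cover all totally nonnegative matrices. For generic $A$, they characterize optimality of block solutions under all diagonal scalings.
\end{abstract}

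\section{Introduction}

A generalized inverse $H$ of a rank-deficient matrix $A$ is typically computed once and then applied to many right-hand sides. One therefore wants $H$ to have low rank, few nonzero rows, and small entries. Block solutions are best possible in the first two respects. Our subject is what they lose in the third.

For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of the entries, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\op}$ is the largest singular value. All-ones vectors and matrices are $\one$ and $\one\one^\top$. Submatrices are written $A[S,T]$, $A[S,:]$ and $A[:,T]$, with $A[S]:=A[S,S]$. We abbreviate $T\cup\{j\}$ and $T\setminus\{j\}$ to $T+j$ and $T-j$. Throughout, $A\neq0$.

\begin{theorem}[\cite{Pen}]
For $A\in\R^{m\times n}$, exactly one $H\in\R^{n\times m}$, the Moore-Penrose pseudoinverse $A^+$, satisfies
\begin{align}
AHA&=A,\tag{P1}\\ HAH&=H,\tag{P2}\\ (AH)^\top&=AH,\tag{P3}\\ (HA)^\top&=HA.\tag{P4}
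\end{align}
\end{theorem}

A solution of P1 is a \emph{generalized inverse}. It is \emph{reflexive} if it satisfies P2, which happens exactly when its rank has the least possible value $r:=\rank(A)$. It is \emph{ah-symmetric} if it satisfies P3. Properties P1 and P3 together are equivalent to $AH=AA^+$, and then $Hb$ is a least-squares solution of $Ax=b$.

If $A$ is symmetric, $|T|=r$ and $A[T]$ is nonsingular, then the \emph{symmetric block solution} on $T$ has $H[T]=A[T]^{-1}$ and zeros elsewhere. For any $A$, if $T$ indexes $r$ independent columns, then the \emph{column block solution} on $T$ has $H[T,:]=A[:,T]^+$ and zeros elsewhere. These are reflexive generalized inverses, symmetric and ah-symmetric respectively \cite{XFLP}.

For symmetric $A$, let $z_{\sym}(A)$ be the least 1-norm of a symmetric reflexive generalized inverse. Let $z_{\sym}(A,s)$ be the least 1-norm of one having at most $r+s$ nonzero rows. Define $z_{\ah}(A)$ and $z_{\ah}(A,s)$ in the same way for ah-symmetric reflexive generalized inverses of an arbitrary $A$. For $s=0$ we get the 1-norms of the best block solutions. The worst-case ratios are
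\[
\rho_{\sym}(r,s):=\sup_{A=A^\top,\ \rank(A)=r}\frac{z_{\sym}(A,s)}{z_{\sym}(A)},\qquad
\rho_{\ah}(r,s):=\sup_{\rank(A)=r}\frac{z_{\ah}(A,s)}{z_{\ah}(A)} .
\]

{\bf Previous work:}
Block solutions were introduced in \cite{FL18}. Local searches on the determinant give $\rho_{\sym}(r,0)\le r^2$ and $\rho_{\ah}(r,0)\le r$ \cite{XFLP}. These factors are tight for the local searches, which leaves open the possibility that the best block is always close to optimal. In \cite{XFL}, the best block was proved optimal in rank one. It was also proved optimal in rank two, assuming nonnegativity in the symmetric case and a side condition in the ah-symmetric case. That paper ends with the two questions stated in our abstract. Recently, \cite{FL26} proved $\rho_{\ah}(r,s)=O(r/\sqrt{s+1})$ for $s\le r$. The lower bounds in \cite{FL26} concern a certificate used in the analysis and a specially chosen norm on the rows. We know of no earlier lower bound on $\rho_{\sym}$ or $\rho_{\ah}$ that grows as a power of $r$.

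{\bf Our main contributions:}
Our principal result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $c,\gamma>0$ and $r_0$ such that the following hold for $r\ge r_0$ and $0\le s\le\gamma r$.
\begin{enumerate}[label=(\roman*)]
\item Already on matrices with positive entries,
\[
\rho_{\sym}(r,s)\ge \frac{c\,r^2}{(s+\sqrt r)^{3/2}},\qquad
\rho_{\ah}(r,s)\ge \frac{c\,r}{(s+\sqrt r)^{1/2}} .
\]
In particular, $\rho_{\sym}(r,0)\ge cr^{5/4}$ and $\rho_{\ah}(r,0)\ge cr^{3/4}$.
\item For $s\ge\sqrt r$, both bounds are sharp up to a constant factor. For rational $A$, ratios of these orders are achieved in polynomial time.
\item Let $s=s(r)$ be computable in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm using at most $r+s$ nonzero rows achieves the factors in (i), even relative to $z_{\sym}(A,0)$ and $z_{\ah}(A,0)$.
\end{enumerate}
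\end{theorem}

The ah-symmetric upper bound in (ii) is the one from \cite{FL26}. The symmetric upper bound lowers the guarantee of \cite{XFLP} from $r^2$ to $O(r^{5/4})$ with only $\lceil\sqrt r\rceil$ extra rows. For $s=o(\sqrt r)$, and so for $s=0$, we do not have matching upper bounds.

On the second question, Theorems~\ref{thm:symopt} and~\ref{thm:ahopt} give sufficient conditions for optimality in every rank. They also show that, for generic matrices, no weaker scale-invariant condition suffices. The nonnegativity hypothesis of \cite{XFL} turns out to be the case $r=2$ of a condition on minors of order $r-1$.

In \S\ref{sec:comp} we develop the construction behind all of the lower bounds. In \S\ref{sec:sym} and \S\ref{sec:ah} we treat the symmetric and ah-symmetric cases. Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:symlow}--\ref{thm:symhard}, \ref{thm:FL} and~\ref{thm:ahlow}.

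Several techniques are borrowed. Szarek \cite{Sz90} used small singular values of Gaussian matrices and a union bound to construct normed spaces far from $\ell_\infty^n$. Inequality \eqref{eq:kashin} is a standard form of Kashin's theorem \cite{Ka}. The network in \S\ref{sec:net} follows the reduction from vertex cover to Steiner tree in \cite{BP}. Our algorithm uses the lower barrier of \cite{BSS}, much as in \cite{BDM}. The rank-one dual solutions in \S\ref{sec:symopt} resemble the Chebyshev-polynomial certificates for E-optimal designs \cite{PS}.

\section{Random compression}\label{sec:comp}

\subsection{The compression lemma}

A \emph{Gaussian} matrix has independent $N(0,1)$ entries. We use three known facts.
\begin{enumerate}[label=(G\arabic*)]
\item For an $r\times k$ Gaussian matrix and $u>0$, the largest singular value exceeds $\sqrt r+\sqrt k+u$ with probability at most $e^{-u^2/2}$. If $k\le r$, then the smallest is below $\sqrt r-\sqrt k-u$ with probability at most $e^{-u^2/2}$ \cite{DS}.
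\item If $Z$ is Gaussian and $f$ is $\lambda$-Lipschitz for $\|\cdot\|_F$, then $\Pr[f(Z)\le\mathbb Ef(Z)-u]\le e^{-u^2/(2\lambda^2)}$ for $u>0$ \cite{BLM}.
\item There are absolute constants $c_1,c_2,c_3>0$ such that, for $1\le k\le r/2$, the $k$th smallest singular value of an $r\times r$ Gaussian matrix exceeds $c_1k/\sqrt r$ with probability at most $c_2e^{-c_3k^2}$ \cite{Sz91}.
\end{enumerate}

Suppose that no $r+s$ columns of $B$ come close to spanning the columns of $Y$. After a random map to $\R^r$ they may span them exactly, but the next lemma shows that the coefficients must then be large.

\begin{lemma}\label{lem:comp}
For every $\delta>0$ there are $c,\gamma>0$ and $r_0$ with the following property. Let $r\ge r_0$, $0\le s\le\gamma r$ and $\tau:=s+\sqrt r$. Let $B\in\R^{N\times n}$ and $Y=[y_1,\dots,y_\ell]\in\R^{N\times\ell}$, where $r\le N\le2r$, $n\le3r$, $\ell\le r$, $\|Y\|_{\op}\le2$, and every column of $B$ has 1-norm at most $2$. Suppose that
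\begin{equation}\label{eq:far}
\sum_{i=1}^\ell\dist\big(y_i,\range B[:,K]\big)\ge\delta r\qquad\text{whenever }|K|\le r+s,
\end{equation}
where distances are Euclidean. Let $\Gamma$ be an $r\times N$ Gaussian matrix. With probability at least $0.9$, every $G$ with $\|G-\Gamma\|_{\op}\le1$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item If $X\in\R^{n\times\ell}$ has at most $r+s$ nonzero rows and $GBX=GY$, then $\|X\|_1\ge cr^2/\tau^{1/2}$.
\item If $H\in\R^{n\times n}$ is symmetric positive semidefinite, has at most $r+s$ nonzero rows, and
\[
GYY^\top G^\top\preceq GBHB^\top G^\top\preceq2GG^\top,
\]
then $\|H\|_1\ge cr^3/\tau^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\Lambda\ge1$ with $4c_3\Lambda^2\ge3$, and let $t:=\lceil\Lambda\tau\rceil$. Then $t\ge s$ and $t\ge\Lambda\sqrt r$. By taking $\gamma$ small and $r_0$ large, we can make $t/r$ smaller than any prescribed positive constant. In particular, we assume that $4t\le r$.

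\smallskip\noindent{\bf Step 1: comparing norms.}
Let $k:=\lceil\theta r\rceil$, where the absolute constant $\theta\in(0,1/25)$ is so small that $\binom{2r}{k}e^{-r/32}\to0$. By (G1), with probability tending to one, $\|\Gamma\|_{\op}\le3\sqrt r$ and every $r\times k$ submatrix of $\Gamma$ has smallest singular value at least $\sqrt r/2+1$. For $G$, the corresponding bounds are $4\sqrt r$ and $\sqrt r/2$.

Given $x\in\R^N$, let $x'$ keep the $k$ entries of largest magnitude and be zero elsewhere. Then $\|x-x'\|_2\le\|x\|_1/\sqrt k$, and
\[
\|x'\|_2\le2\|Gx'\|_2/\sqrt r\le2\|Gx\|_2/\sqrt r+8\|x-x'\|_2 .
\]
So, with $\kappa:=9/\sqrt\theta$,
\begin{equation}\label{eq:kashin}
\|x\|_2\le\frac{\kappa}{\sqrt r}\big(\|x\|_1+\|Gx\|_2\big)\qquad\text{for all }x\in\R^N .
\end{equation}

\smallskip\noindent{\bf Step 2: every support has $t$ weak directions.}
Fix $K$ with $|K|\le r+s$, and let the columns of $U$ be an orthonormal basis of $\range B[:,K]$. Then $\Gamma U$ is Gaussian, has at most $r+t$ columns, and is independent of $\Gamma(I-UU^\top)$. Let $V\in\R^{r\times t}$ consist of orthonormal eigenvectors for the $t$ smallest eigenvalues of $\Gamma U(\Gamma U)^\top$, chosen as a function of $\Gamma U$.

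Make $\Gamma U$ square, either by appending independent Gaussian columns or by deleting at most $t$ columns. In both cases, Weyl's inequalities show that $\|V^\top\Gamma U\|_{\op}$ is at most the $2t$th smallest singular value of the square matrix. By (G3), $\|V^\top\Gamma U\|_{\op}\le2c_1t/\sqrt r$, except with probability at most $c_2e^{-4c_3t^2}\le c_2e^{-3r}$.

Now condition on $\Gamma U$. Let $y_i':=(I-UU^\top)y_i$, and let $a_i:=V^\top\Gamma UU^\top y_i$, which is now fixed. The sum $\sum_i\|V^\top\Gamma y_i\|_2$ is distributed as
\[
f(Z):=\sum_i\|a_i+Zy_i'\|_2,
\]
with $Z$ a $t\times N$ Gaussian matrix. By the symmetry of $Z$ and the triangle inequality,
$\mathbb E\|a_i+Zy_i'\|_2\ge\mathbb E\|Zy_i'\|_2\ge\frac12\sqrt t\,\|y_i'\|_2$.
Hence \eqref{eq:far} gives $\mathbb Ef(Z)\ge\delta r\sqrt t/2$. The Lipschitz constant of $f$ is at most $\sqrt\ell\,\|Y\|_{\op}\le2\sqrt r$. By (G2), $f(Z)\ge\delta r\sqrt t/4$, except with probability at most $e^{-\delta^2rt/128}$.

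There are at most $8^r$ sets $K$, and $8^r(c_2e^{-3r}+e^{-\delta^2rt/128})\to0$. Replacing $\Gamma$ by $G$ changes the two estimated quantities by at most $1$ and $2r$, respectively. Put $L:=2c_1+1$. For large $r$, with probability at least $0.9$, the conclusions of Step 1 hold and, for every $K$,
\begin{equation}\label{eq:weak}
\|V^\top GU\|_{\op}\le\frac{Lt}{\sqrt r},\qquad\sum_i\|V^\top Gy_i\|_2\ge\frac{\delta r\sqrt t}{5}.
\end{equation}
From here on, $K$ is the set of nonzero rows of $X$ or of $H$.

\smallskip\noindent{\bf Step 3: proof of (a).}
Column $x_i$ of $BX$ lies in $\range U$ and satisfies $Gx_i=Gy_i$. So \eqref{eq:weak} gives $\sum_i\|x_i\|_2\ge\delta r^{3/2}/(5L\sqrt t)$. Using \eqref{eq:kashin} and $\|Gy_i\|_2\le8\sqrt r$, we get
\[
2\|X\|_1\ge\sum_i\|x_i\|_1\ge\frac{\delta r^2}{5\kappa L\sqrt t}-8r^{3/2}.
\]
When $t/r$ is small enough, the subtracted term is at most half of the first one. This proves (a).

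\smallskip\noindent{\bf Step 4: proof of (b).}
Let $M:=BHB^\top\succeq0$ and $\varphi:=\|M\|_F$. The range of $M$ lies in $\range U$, and $V^\top GMG^\top V$ has order $t$. By \eqref{eq:weak} and Cauchy-Schwarz,
\[
\frac{\delta^2rt}{25}\le\sum_i\|V^\top Gy_i\|_2^2\le\tr(V^\top GMG^\top V)\le\sqrt t\,\|V^\top GMG^\top V\|_F\le\frac{L^2t^{5/2}}{r}\,\varphi .
\]
Therefore
\begin{equation}\label{eq:phi}
\varphi\ge\frac{\delta^2}{25L^2}\cdot\frac{r^2}{t^{3/2}} .
\end{equation}

To pass to the 1-norm, we use \eqref{eq:kashin} twice. Let $v$ be the vector of 1-norms of the columns of $M$. Applying \eqref{eq:kashin} to each column gives
\[
\varphi\le\frac{\kappa}{\sqrt r}\big(\|v\|_2+\|GM\|_F\big).
\]
Because $M$ is symmetric, $v=\sum_j|Me_j|$, with absolute values taken entrywise. So
\[
\|v\|_2\le\sum_j\|Me_j\|_2\le\frac{\kappa}{\sqrt r}\big(\|M\|_1+\sqrt{2r}\,\|GM\|_F\big).
\]
Also, because $0\preceq GMG^\top\preceq32rI$,
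\[
\|GM\|_F^2=\tr\big((M^{1/2}G^\top GM^{1/2})M\big)\le\|GMG^\top\|_F\,\varphi\le32r^{3/2}\varphi .
\]
The last three displays give
\[
\varphi\le\frac{\kappa^2}{r}\|M\|_1+18\kappa^2\big(\sqrt r\,\varphi\big)^{1/2}.
\]
By \eqref{eq:phi}, $\varphi/\sqrt r$ is at least a constant times $(r/t)^{3/2}$. So the last term is at most $\varphi/2$ when $t/r$ is small enough. Then $4\|H\|_1\ge\|M\|_1\ge r\varphi/(2\kappa^2)$, and (b) follows from \eqref{eq:phi}.
\end{proof}

\subsection{Two inputs for the lemma}\label{sec:net}

The first input gives the worst-case matrices.

\begin{lemma}\label{lem:pair}
There are absolute constants $c,\gamma>0$ such that the following holds for large $r$ and $0\le s\le\gamma r$. Let $Y:=[I_r,\,-I_r]^\top$ and $\tau:=s+\sqrt r$. There are $C\in\R^{r\times2r}$ and $z\in\R^{2r}$ with $CY=I$, $Cz=0$ and $\one^\top z=1$ such that, among matrices with at most $r+s$ nonzero rows,
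\begin{enumerate}[label=(\alph*)]
\item $CX=I$ implies $\|X\|_1\ge cr^2/\tau^{1/2}$;
\item $H\succeq0$ and $CHC^\top=I$ imply $\|H\|_1\ge cr^3/\tau^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $B:=I_{2r}$ and $s\le r/2$. A set of at most $r+s$ coordinates misses at least $r/2$ coordinates. So at least $r/4$ columns of $Y$ are at distance at least $1$ from its span, and \eqref{eq:far} holds with $\delta=1/4$. Choose $G=\Gamma$ satisfying Lemma~\ref{lem:comp}, with $GY$ nonsingular (which holds almost surely). Set $C:=(GY)^{-1}G$. Statements (a) and (b) follow, because $YY^\top\preceq2I$. Finally, $CY=I$ and $\one^\top Y=0$ show that $\one^\top$ is not in the row space of $C$, so $z$ exists.
\end{proof}

The second input gives hardness. There is an absolute constant $\epsilon>0$ for which the following gap problem is NP-hard (see \cite{CC}). We are given a cubic graph with $\ell$ edges and an integer $1\le b\le2\ell/3$. In a \emph{yes-instance}, some vertex cover has size at most $b$. In a \emph{no-instance}, every vertex cover has size at least $b+\epsilon\ell$.

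Build a network with a root, one node for each vertex, and one \emph{terminal} node for each edge. There is an arc from the root to each vertex, and from each vertex to the terminals of its three edges. Let $B$ be the node-arc incidence matrix with the row of the root deleted. Let $Y$ consist of the unit vectors of the terminals, and put $r:=\ell+b$. Then $N=5\ell/3$, $n=8\ell/3$ and $r/2\le\ell\le r$, so the size and norm assumptions of Lemma~\ref{lem:comp} hold. The network is connected, so $\rank(B)=N$.

\begin{lemma}\label{lem:net}
For a yes-instance, there are $r$ independent columns $T$ of $B$, and a matrix $X_0$ vanishing outside of the rows $T$, such that $BX_0=Y$ and every column of $X_0$ has 1-norm $2$. For a no-instance, \eqref{eq:far} holds for all $s\le\epsilon r/4$, with $\delta:=(\epsilon/8)^{3/2}/\sqrt2$.
\end{lemma}

\begin{proof}
For a yes-instance, take a cover of size exactly $b$. Join the root to each of its vertices, and join each terminal to one vertex of the cover. These $r$ arcs form a tree $T$. The columns of $X_0$ are the two-arc paths from the root to the terminals.

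For a no-instance, let $K$ be a set of at most $r+s$ arcs. Consider the components that $K$ defines on the node set, ignoring directions. Let $Z_1,\dots,Z_q$ be those that contain a terminal but not the root. Adding at most $2q$ arcs connects every terminal to the root. The component of the root then contains all $\ell$ terminals and a vertex cover. Hence $|K|+2q\ge\ell+b+\epsilon\ell\ge r+\epsilon r/2$, and so $q\ge\epsilon r/8$.

The indicator vector of $Z_j$ is orthogonal to $\range B[:,K]$. So a terminal in $Z_j$ contributes at least $|Z_j|^{-1/2}$ to \eqref{eq:far}. By convexity, $\sum_j|Z_j|^{-1/2}\ge q^{3/2}/\sqrt N\ge\delta r$.
\end{proof}

\section{Symmetric}\label{sec:sym}

Write a symmetric rank-$r$ matrix as $A=C^\top Q^{-1}C$, where $C=[c_1,\dots,c_n]\in\R^{r\times n}$ has rank $r$ and $Q$ is symmetric and nonsingular. For instance, we can take $C=A[S,:]$ and $Q=A[S]$ for any nonsingular $r\times r$ principal submatrix $A[S]$. Then
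\begin{equation}\label{eq:P1}
AHA=A\iff CHC^\top=Q .
\end{equation}
If a symmetric solution of \eqref{eq:P1} has only $r$ nonzero rows $T$, then $H[T]=C[:,T]^{-1}QC[:,T]^{-\top}=A[T]^{-1}$. So $s=0$ does give exactly the symmetric block solutions.

\subsection{Lower bound}

\begin{theorem}\label{thm:symlow}
There are absolute constants $c,\gamma>0$ such that, for large $r$ and $0\le s\le\gamma r$, some positive-semidefinite rank-$r$ matrix $A$ with positive entries satisfies
\[
z_{\sym}(A,s)\ge\frac{c\,r^2}{(s+\sqrt r)^{3/2}}\;z_{\sym}(A).
\]
\end{theorem}

\begin{proof}
We construct a matrix of rank $r+1$; shifting $r$ only changes the constants. Apply Lemma~\ref{lem:pair} with $s+1$ in place of $s$, and let
\[
A:=C^\top C+\lambda\one\one^\top=
\begin{bmatrix}C\\ \one^\top\end{bmatrix}^{\!\top}
\begin{bmatrix}I&0\\0&\lambda\end{bmatrix}
\begin{bmatrix}C\\ \one^\top\end{bmatrix},
\qquad H_0:=YY^\top+\frac1\lambda zz^\top .
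\]
For large $\lambda$, the entries of $A$ are positive and $\|H_0\|_1\le4r+1$. By \eqref{eq:P1}, $H_0$ is a generalized inverse of $A$. Its rank is at most $r+1$, so it is reflexive.

Any symmetric reflexive generalized inverse $H$ satisfies $H=HAH\succeq0$, and \eqref{eq:P1} gives $CHC^\top=I$. If it has at most $r+1+s$ nonzero rows, then Lemma~\ref{lem:pair}(b) gives $\|H\|_1\ge cr^3/(s+1+\sqrt r)^{3/2}$.
\end{proof}

\subsection{Upper bound}

We start from a solution of the linear-optimization problem $\min\{\|H\|_1:AHA=A\}$. Its row norms determine the geometry in which the support is chosen.

\begin{theorem}\label{thm:symup}
Let $A$ be symmetric of rank $r$, and let $s\ge1$ be an integer. Then $A$ has a symmetric reflexive generalized inverse $H$ with at most $r+s$ nonzero rows and
\[
\|H\|_1\le\frac{(r+s)(2r+s)}{\sqrt2\,s^{3/2}}\,\min\{\|H'\|_1:AH'A=A\}.
\]
For rational $A$, it can be computed in time polynomial in $s$ and the size of $A$.
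\end{theorem}

\begin{proof}
Let $H^*$ attain the minimum. Averaging it with its transpose, we may take it to be symmetric. Scale $A$ so that $\|H^*\|_1=1$. Let $p_j$ be the 1-norm of row $j$ of $H^*$, and let $\Sigma:=\sum_jp_jc_jc_j^\top$. By diagonal dominance, $\Diag(p)\pm H^*\succeq0$, and so $\Sigma\pm Q\succeq0$. A null vector of $\Sigma$ would be a null vector of both $\Sigma+Q$ and $\Sigma-Q$, and hence of $Q$. Therefore $\Sigma\succ0$. Replacing $C$ by $\Sigma^{-1/2}C$ and $Q$ by $\Sigma^{-1/2}Q\Sigma^{-1/2}$, we have
\[
\sum_jp_j=1,\qquad\sum_jp_jc_jc_j^\top=I,\qquad\|Q\|_{\op}\le1 .
\]

Let $\omega:=(2r+s)/s$. Starting from $R:=(r+s/2)I$, we make $r+s$ updates $R\leftarrow R-I+\omega c_jc_j^\top$, maintaining
\begin{equation}\label{eq:bar}
R\succ0,\qquad\tr(R^{-1})\le1-1/\omega .
\end{equation}
This holds at the start. To see that a suitable $j$ always exists, we repeat the computation of \cite{BSS}. By \eqref{eq:bar}, the eigenvalues $\lambda_i$ of $R$ exceed $1$. Put $F:=(R-I)^{-1}$, $a_i:=1/(\lambda_i-1)$ and $b_i:=1/\lambda_i$. Then $a_i=b_i+a_ib_i$, and $\Delta:=\tr(F)-\tr(R^{-1})=\sum_ia_ib_i>0$. By Cauchy-Schwarz and $\sum_ib_i\le1$,
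\[
\tr(F^2)=\Delta+\sum_ia_i^2b_i\ge\Delta+\Delta^2 .
\]
Consequently,
\[
\sum_jp_j\Big(\frac{c_j^\top F^2c_j}{\Delta}-c_j^\top Fc_j\Big)=\frac{\tr(F^2)}{\Delta}-\tr(F)\ge1-\tr(R^{-1})\ge\frac1\omega .
\]
Choose $j$ for which the expression in parentheses is at least $1/\omega$. The Sherman-Morrison formula gives
\[
\tr\big((R-I+\omega c_jc_j^\top)^{-1}\big)=\tr(F)-\frac{c_j^\top F^2c_j}{1/\omega+c_j^\top Fc_j}\le\tr(F)-\Delta=\tr(R^{-1}),
\]
so \eqref{eq:bar} is preserved.

Let $w_j$ be $\omega$ times the number of times that $j$ was chosen. Put $D:=\Diag(w)$ and $S:=CDC^\top$. At the end, $S=R+(s/2)I$, and so
\[
\tr(S^{-2})=\sum_i\frac1{(\lambda_i+s/2)^2}\le\sum_i\frac1{2s\lambda_i}\le\frac1{2s}.
\]
Define $H:=DC^\top S^{-1}QS^{-1}CD$. It is symmetric, satisfies \eqref{eq:P1}, has rank $r$, and has at most $r+s$ nonzero rows. The matrix $O:=D^{1/2}C^\top S^{-1/2}$ has orthonormal columns, and $H=D^{1/2}MD^{1/2}$ for $M:=OS^{-1/2}QS^{-1/2}O^\top$. We have
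\[
\|M\|_F^2=\tr(S^{-1}QS^{-1}Q)\le\|S^{-1}Q\|_F^2\le\tr(S^{-2}).
\]
By Cauchy-Schwarz,
\[
\|H\|_1=\sum_{i,j}\sqrt{w_iw_j}\,|M_{ij}|\le\Big(\sum_jw_j\Big)\|M\|_F\le\frac{(r+s)\omega}{\sqrt{2s}},
\]
which is the stated bound.

No square roots are needed to compute $H$. In the original coordinates, start from $R:=(r+s/2)\Sigma$. Update $R\leftarrow R-\Sigma+\omega c_jc_j^\top$, with $j$ chosen to minimize the new value of $\tr(\Sigma R^{-1})$. All matrices that occur are rational and of polynomial size.
\end{proof}

\subsection{Hardness}

The next result shows that a good block is hard to find even when one exists.

\begin{theorem}\label{thm:symhard}
There are absolute constants $c,\gamma>0$ with the following property. Let $s=s(r)\in[0,\gamma r]$ be an integer computable in polynomial time. Suppose that a polynomial-time algorithm, given any rational positive-semidefinite $A$ of large rank $r$, returns a symmetric reflexive generalized inverse $H$ with at most $r+s$ nonzero rows and
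\[
\|H\|_1\le\frac{c\,r^2}{(s+\sqrt r)^{3/2}}\;z_{\sym}(A,0).
\]
Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
From an instance of the gap problem, form $B$, $Y$ and $r$ as in \S\ref{sec:net}. We may assume that $r$ is large. Obtain $G$ by rounding each entry of an $r\times N$ Gaussian matrix $\Gamma$ to the nearest multiple of $r^{-2}$. Then $\|G-\Gamma\|_{\op}\le1$, and $G$ can be sampled in polynomial time to within total variation distance $0.01$.

If $\rank(G)<r$, answer no. Otherwise $C:=GB$ has rank $r$. By Cramer's rule and Hadamard's inequality, we can compute an integer $\Theta\ge1$, of polynomial bit length, such that $\|C[:,T]^{-1}G\|_1\le\Theta$ for every nonsingular $r\times r$ submatrix $C[:,T]$. Let
\[
Q:=G\,(YY^\top+\Theta^{-2}I)\,G^\top\succ0,\qquad A:=C^\top Q^{-1}C .
\]

For a yes-instance, take $T$ and $X_0$ from Lemma~\ref{lem:net}. The determinant of $GB[:,T]$ is a nonzero polynomial of degree $r$ in the entries of $G$. These entries are independent, and each takes any given value with probability at most $r^{-2}$. By the Schwartz-Zippel argument, $C[:,T]$ is singular with probability at most $1/r$. If it is nonsingular, put $W:=C[:,T]^{-1}G$. Then $WY=X_0[T,:]$, and so
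\[
z_{\sym}(A,0)\le\|X_0X_0^\top\|_1+\Theta^{-2}\|WW^\top\|_1\le4\ell+1\le5r .
\]

For a no-instance, Lemma~\ref{lem:net} gives \eqref{eq:far}. Every symmetric reflexive generalized inverse $H$ is positive semidefinite and satisfies $GBHB^\top G^\top=Q$. Moreover, $GYY^\top G^\top\preceq Q\preceq2GG^\top$. By Lemma~\ref{lem:comp}(b), with probability at least $0.9$, either we have already answered no or
\[
z_{\sym}(A,s)\ge c'r^3/(s+\sqrt r)^{3/2},
\]
where $c'>0$ is an absolute constant.

With $c\le c'/10$, the 1-norm of the output of the algorithm separates the two cases with probability greater than $2/3$.
\end{proof}

\subsection{Optimality}\label{sec:symopt}

By Theorem~\ref{thm:symlow}, nonnegativity of the entries does not help in high rank. What matters instead are the minors of order $r-1$. Call two $(r-1)$-element index sets $I,J$ \emph{near} if $|I\cup J|\le r$; this includes $I=J$. Call $A$ \emph{coherent} if there are signs $\varepsilon$ and $\alpha_I$ in $\{\pm1\}$ such that
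\[
\varepsilon\,\alpha_I\alpha_J\det A[I,J]\ge0\qquad\text{for all near }I,J .
\]
Among symmetric matrices, those of rank one, the nonnegative ones of rank two, and the totally nonnegative ones of any rank are all coherent. So part (i) below contains both symmetric results of \cite{XFL}. If $A$ is coherent, then so is $DAD$ for every positive diagonal $D$.

\begin{theorem}\label{thm:symopt}
Let $A\in\R^{n\times n}$ be symmetric of rank $r$.
\begin{enumerate}[label=(\roman*)]
\item If $A$ is coherent, then every symmetric block solution whose 1-norm cannot be decreased by swapping one index is a 1-norm minimizing generalized inverse.
\item Suppose that $n>r$ and that every $r\times r$ principal submatrix has an inverse without zero entries. Suppose also that, for every positive diagonal $D$, some symmetric block solution of $DAD$ is a 1-norm minimizing generalized inverse of $DAD$. Then $A$ is coherent.
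\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
For $|I|=r-1$, define $\nu_I\in\R^r$ by $\nu_I^\top x=\alpha_I\det[C[:,I],\,x]$. The Cauchy-Binet formula and the cofactor formula for the inverse give
\begin{equation}\label{eq:minor}
\nu_I^\top Q\nu_J=\alpha_I\alpha_J\det(Q)\det A[I,J].
\end{equation}
Negating $Q$ and $A$ if necessary, we may assume that
\begin{equation}\label{eq:pos}
\nu_I^\top Q\nu_J\ge0\qquad\text{for all near }I,J .
\end{equation}
Call $T$ a \emph{basis} if $C[:,T]$ is square and nonsingular, and call the $\nu_{T-i}$, $i\in T$, its \emph{normals}. Up to sign, the rows of $C[:,T]^{-1}$ are the normals divided by $d_T:=|\det C[:,T]|$. Put $u_T:=\sum_{i\in T}\nu_{T-i}/d_T$. By \eqref{eq:pos}, for $i\in T$,
\begin{equation}\label{eq:uT}
\|A[T]^{-1}\|_1=u_T^\top Qu_T,\qquad c_i^\top u_T=\sign(\nu_{T-i}^\top c_i),\qquad\nu_{T-i}^\top Qu_T>0 .
\end{equation}
The last inequality is strict because $A[T]^{-1}$ has no zero row.

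If $|c_j^\top u_T|\le1$ for all $j$, then every generalized inverse $H$ satisfies
\[
u_T^\top Qu_T=(C^\top u_T)^\top H(C^\top u_T)\le\|H\|_1,
\]
and the block solution on $T$ is optimal. So suppose that $|c_j^\top u_T|>1$ for some $j$, necessarily outside of $T$. We exhibit an improving swap.

Let $P:=T+j$. Let $\sum_{i\in P}z_ic_i=0$ be a nontrivial dependency, signed so that $g:=z_jc_j^\top u_T-|z_j|>0$, and let $Z$ be its support. Then $P-a$ is a basis for every $a\in Z$. Write $\nu_{ab}:=\nu_{P-a-b}$. For distinct $a,b\in Z$, we have $z_a\nu_{ab}^\top c_a=-z_b\nu_{ab}^\top c_b\ne0$. Write $a\to b$ if this number is positive, and put $x_{ab}:=\nu_{ab}/|z_a\nu_{ab}^\top c_a|$.

We claim that $\to$ is a linear order on $Z$. Otherwise there is a cycle $a\to b\to d\to a$. The sum $x_{ab}+x_{bd}+x_{da}$ is orthogonal to every $c_i$ with $i\in P$, so it is zero. The three vectors span the plane $\Pi$ orthogonal to $\{c_i:i\in P-a-b-d\}$. Their $Q$-products are nonnegative by \eqref{eq:pos} and add up to zero, so the form $Q$ vanishes on $\Pi\times\Pi$. Now let $e\in P-a-b-d$. Modulo $\Pi$, the vectors $\nu_{ae},\nu_{be},\nu_{de}$ are nonzero multiples of one another. Applying \eqref{eq:pos} to each of them shows that the three numbers
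\[
x_{ab}^\top Q\nu_{ae},\qquad x_{bd}^\top Q\nu_{ae},\qquad x_{da}^\top Q\nu_{ae}
\]
have pairwise nonnegative products. Their sum is zero, so they all vanish. Thus $Qx_{ab}$ is orthogonal to all normals of the basis $P-a$, which is impossible. This proves the claim.

For $k\in Z$ and $i\in Z-k$, \eqref{eq:uT} says that $z_ic_i^\top u_{P-k}$ equals $|z_i|$ if $i\to k$, and $-|z_i|$ otherwise. The sum $\sum_{i\in Z}z_ic_i^\top u_T$ is zero and its $j$th term is positive, so $j$ is not last in the order. Let $k$ be its immediate successor, and let $T':=P-k$. Then $z_jc_j^\top u_{T'}=|z_j|$, and $c_i^\top u_{T'}=c_i^\top u_T$ for $i\in Z-j-k$.

For $i\in P\setminus Z$, both $\nu_{ij}$ and $\nu_{ik}$ are orthogonal to all $c_a$ with $a\in P-i$, so they are parallel. Let $w$ be the sum of $\nu_{ij}/d_T$ over those $i\in P\setminus Z$ for which they point in opposite directions. Taking inner products with $c_i$ for $i\in T'$ shows that $u_T-u_{T'}=gx_{jk}+2w$. Hence
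\[
u_T^\top Qu_T-u_{T'}^\top Qu_{T'}=g\,x_{jk}^\top Q(u_T+u_{T'})+4\,w^\top Q(u_T-w)+2g\,(-w)^\top Qx_{jk}.
\]
The first term is positive by \eqref{eq:uT}, because $\nu_{jk}$ is a normal of both $T$ and $T'$. The vectors $w$ and $u_T-w$ are nonnegative combinations of normals of $T$. The vectors $-w$ and $x_{jk}$ are nonnegative combinations of normals of $T'$. So the other two terms are nonnegative by \eqref{eq:pos}, and $\|A[T']^{-1}\|_1<\|A[T]^{-1}\|_1$.
\end{proof}

\begin{proof}[Proof of (ii)]
We may assume that $r\ge2$. The generalized inverses of $DAD$ are the matrices $D^{-1}HD^{-1}$ with $AHA=A$. So the hypothesis says that, for all positive weights $w$, some symmetric block solution minimizes $\sum_{i,j}w_iw_j|H_{ij}|$ over the generalized inverses of $A$.

Fix a set $P$ of $r+1$ indices. Large weights outside of $P$ force the optimal block into $P$, so we may restrict attention to $P$. Multiply the columns $c_i$ by nonzero scalars so that $\sum_{i\in P}c_i=0$. This preserves the hypothesis. It also preserves the signs of the principal minors and of the products
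\[
\pi(I,J,K):=\det A[I,J]\,\det A[J,K]\,\det A[K,I].
\]
For distinct $i,k\in P$, define $y_{ik}\in\R^r$ by $y_{ik}^\top c_a=\delta_{ia}-\delta_{ka}$ for $a\in P$. It is a nonzero multiple of $\nu_{P-i-k}$, where we now take all $\alpha_I=1$. The block solution $H^k$ on $P-k$ has the nonzero entries $H^k_{ij}=y_{ik}^\top Qy_{jk}$. Let $\sigma^k_{ij}$ be their signs.

Symmetric generalized inverses supported on $P$ differ by the matrices $\one x^\top+x\one^\top$. By linear-optimization duality, $H^k$ is optimal exactly when some symmetric $W$ satisfies $W\one=0$, $|W_{ij}|\le w_iw_j$ for all $i,j$, and $W_{ij}=\sigma^k_{ij}w_iw_j$ for $i,j\ne k$. The equations determine $W$, and the remaining inequalities are
\begin{equation}\label{eq:cs}
\Big|\sum_{j\ne k}\sigma^k_{ij}w_j\Big|\le w_k\quad(i\ne k),\qquad\Big|\sum_{a,b\ne k}\sigma^k_{ab}w_aw_b\Big|\le w_k^2 .
\end{equation}

Fix $k$, take the $w_i$ with $i\ne k$ algebraically independent, and let $w_k>0$ be the least value satisfying \eqref{eq:cs}. For every smaller $w_k$, another block is optimal. By continuity, some $H^l$ with $l\ne k$ is also optimal at $w$. Choose $i\in P-k-l$. Complementary slackness with $H^l$ gives $|W_{ik}|=w_iw_k$ and $|W_{kk}|=w_k^2$. Hence
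\[
\Big(\sum_{j\ne k}\sigma^k_{ij}w_j\Big)^2=\pm\sum_{a,b\ne k}\sigma^k_{ab}w_aw_b .
\]
By algebraic independence, $\sigma^k$ is plus or minus the outer product of a sign vector with itself. Because $H^k_{ii}=H^i_{kk}$, the diagonal entries of all of these blocks have one sign. Negating $Q$ if necessary, we take it to be positive. Then
\begin{equation}\label{eq:star}
H^k_{ab}H^k_{bd}H^k_{da}>0\qquad\text{for }a,b,d\in P-k .
\end{equation}

Next, give weight $1$ to three distinct indices $a,b,d$, and very small weights to the rest of $P$. The first condition in \eqref{eq:cs} forces $k\in\{a,b,d\}$. The second then forces one of $H^a_{bd},H^b_{ad},H^d_{ab}$ to be negative. Any two of these have a positive sum; for example, $H^a_{bd}+H^b_{ad}=H^a_{bb}$. So exactly one is negative, and
\begin{equation}\label{eq:tri}
(y_{ab}^\top Qy_{bd})(y_{bd}^\top Qy_{da})(y_{da}^\top Qy_{ab})=-H^b_{ad}H^d_{ab}H^a_{bd}>0 .
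\end{equation}

Three distinct, pairwise near sets are of the form $(P-k-a,\,P-k-b,\,P-k-d)$ or $(P-a-b,\,P-b-d,\,P-d-a)$ for some $P$. Letting $P$ vary and using \eqref{eq:minor}, we conclude that all principal minors of order $r-1$ of the original $A$ have one sign $\varepsilon$. By \eqref{eq:star} and \eqref{eq:tri}, $\varepsilon\,\pi(I,J,K)>0$ for every such triple. So the signs $\chi(I,J):=\varepsilon\sign\det A[I,J]$ have product $1$ around every triangle of near sets.

It remains to find signs with $\chi(I,J)=\alpha_I\alpha_J$. Process the sets in order of increasing sum of elements, giving the first one the sign $1$. The earlier sets near $I$ are the sets $I-a+b$ with $a\in I$, $b\notin I$ and $b<a$. They are connected under nearness: change $a$ to $\max I$, and then $b$ to the least index outside of $I$. By the triangle condition, $\alpha_J\chi(I,J)$ has the same value for all of these sets $J$. We take $\alpha_I$ to be this value.
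\end{proof}

\section{ah-symmetric}\label{sec:ah}

Write $A=FC$, where $F\in\R^{m\times r}$ and $C\in\R^{r\times n}$ have rank $r$. Because $AA^+=FF^+$,
\begin{equation}\label{eq:P13}
H\text{ satisfies P1 and P3}\iff CH=F^+ .
\end{equation}
A solution with only $r$ nonzero rows $T$ has $H[T,:]=C[:,T]^{-1}F^+=A[:,T]^+$, so it is a column block solution.

\subsection{Ratio and hardness}

Here the upper bound is known.

\begin{theorem}[{\cite[Theorems 9 and 24, Proposition 14]{FL26}}]\label{thm:FL}
For $A$ of rank $r$ and $s\ge0$,
\[
z_{\ah}(A,s)\le\sqrt{\frac{(r+s)(r+1)}{s+1}}\;z_{\ah}(A).
\]
For rational $A$, a solution meeting this bound can be computed in polynomial time.
\end{theorem}

We show that its order is right as soon as $s\ge\sqrt r$.

\begin{theorem}\label{thm:ahlow}
There are absolute constants $c,\gamma>0$ such that the following hold for large $r$ and $0\le s\le\gamma r$, with $\beta:=cr/(s+\sqrt r)^{1/2}$.
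\begin{enumerate}[label=(\roman*)]
\item Some rank-$r$ matrix $A$ with positive entries has $z_{\ah}(A,s)\ge\beta\,z_{\ah}(A)$.
\item Let $s=s(r)$ be computable in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm always returns an ah-symmetric generalized inverse with at most $r+s$ nonzero rows and 1-norm at most $\beta\,z_{\ah}(A,0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), we again construct a matrix of rank $r+1$. Apply Lemma~\ref{lem:pair} with $s+1$ in place of $s$, and let
\[
A:=\begin{bmatrix}C+\lambda\one\one^\top\\ \lambda\one^\top\end{bmatrix}\in\R^{(r+1)\times2r},\qquad H_0:=\big[\,Y,\ \lambda^{-1}z-Y\one\,\big].
\]
Then $AH_0=I$. So the generalized inverses of $A$ are its right inverses, and all of them are reflexive and ah-symmetric. For large $\lambda$, the entries of $A$ are positive and $\|H_0\|_1\le4r+1$. If $AH=I$, then the first $r$ columns $X$ of $H$ satisfy $\one^\top X=0$, and hence $CX=I$. Lemma~\ref{lem:pair}(a) gives $z_{\ah}(A,s)\ge cr^2/(s+1+\sqrt r)^{1/2}$.

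For (ii), form $G$, $C=GB$ and $\Theta$ as in the proof of Theorem~\ref{thm:symhard}, again answering no if $\rank(G)<r$. The matrix $R:=G\,[Y,\ \Theta^{-1}I]$ has full row rank. Let $A:=R^+C$, which is rational and has rank $r$. By \eqref{eq:P13}, its ah-symmetric generalized inverses are the solutions of $CH=R$.

For a yes-instance, with probability at least $1-1/r$, the set $T$ of Lemma~\ref{lem:net} gives a column block solution with
\[
\|C[:,T]^{-1}R\|_1\le\|X_0\|_1+1\le3r .
\]
For a no-instance, the first $\ell$ columns $X$ of any solution satisfy $GBX=GY$. By Lemmas~\ref{lem:net} and~\ref{lem:comp}(a), with probability at least $0.9$, every solution with at most $r+s$ nonzero rows has 1-norm at least $c'r^2/(s+\sqrt r)^{1/2}$. Taking $c\le c'/6$ separates the two cases.
\end{proof}

\subsection{Optimality}

Call $A$ \emph{column coherent} if there is a $\sigma\in\{\pm1\}^m$ such that, for every column block solution $H$, each row of $H\Diag(\sigma)$ is nonnegative or nonpositive. Every rank-one matrix is column coherent. The property is preserved by scaling the columns of $A$.

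\begin{theorem}\label{thm:ahopt}
Let $A\in\R^{m\times n}$ have rank $r$.
\begin{enumerate}[label=(\roman*)]
\item If $A$ is column coherent, then every column block solution whose 1-norm cannot be decreased by swapping one column is a 1-norm minimizing ah-symmetric generalized inverse.
\item Suppose that $n>r$ and that, whenever $|T|=r$, the matrix $A[:,T]$ has rank $r$ and $A[:,T]^+$ has no zero entries. Suppose also that, for every positive diagonal $D$, some column block solution of $AD$ is a 1-norm minimizing ah-symmetric generalized inverse of $AD$. Then $A$ is column coherent.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), consider the linear-optimization problem $\min\{\|x\|_1:Cx=F^+\sigma\}$. For every $H$ satisfying \eqref{eq:P13}, the vector $H\sigma$ is feasible and $\|H\sigma\|_1\le\|H\|_1$. If $H$ is the column block solution on $T$, then $H\sigma$ is the basic solution on $T$. Column coherence gives $\|H\sigma\|_1=\|H\|_1$, and it shows that all $r$ basic variables are nonzero. So every basis is nondegenerate, and a basis that no single pivot improves is optimal. For such a basis, $\|H\|_1$ equals the optimal value, which is a lower bound for every ah-symmetric generalized inverse.

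For (ii), the hypothesis says that, for all positive weights $w$, some column block solution minimizes $\sum_jw_j\|H[j,:]\|_1$ subject to \eqref{eq:P13}. As before, we restrict attention to a set $P$ of $r+1$ columns, and we multiply them by nonzero scalars so that they sum to zero. Let $h_a$, $a\in P$, be the rows of one solution supported on $P$. All such solutions have rows $h_a-x$, where $x$ is a common row vector. The block solution on $P-k$ corresponds to $x=h_k$. It is optimal exactly when, for each coordinate $i$, the number $h_{ki}$ is a weighted median of $(h_{ai})_{a\in P}$.

These $r+1$ numbers are distinct, so each coordinate $i$ linearly orders $P$. Give weight $1$ to any three indices, and total weight less than $1$ to the others. In each order, the unique weighted median is the middle one of the three. So all $m$ orders agree on the middle element of every triple, and any two of them are equal or reversed. Hence all differences $h_a-h_k$ with $a\ne k$ have the same sign vector, up to negation.

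Any two $r$-sets are linked by a sequence of swaps, and each swap takes place within some $P$. So one sign vector $\sigma$ serves for all column block solutions.
\end{proof}

\section{Conclusion and open questions}

In general rank, the best block solution can be far from optimal, and a good block is hard to find even when it exists. From $\sqrt r$ extra rows up to a constant fraction of $r$, the worst-case ratio is $\Theta(r^2/s^{3/2})$ in the symmetric case and $\Theta(r/\sqrt s)$ in the ah-symmetric case. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, these are also the thresholds for efficient approximation. For generic matrices, optimality of a block solution under all scalings is characterized by sign conditions.

The exact order for $s=0$ remains open. We now know that
\[
cr^{5/4}\le\rho_{\sym}(r,0)\le r^2,\qquad cr^{3/4}\le\rho_{\ah}(r,0)\le r .
\]
Our lower bounds stop improving at $s\approx\sqrt r$, where the probability in (G3) balances the number of supports. We conjecture that $5/4$ and $3/4$ are the true exponents. It would also be of interest to characterize optimality under all scalings without the genericity assumptions of Theorems~\ref{thm:symopt}(ii) and~\ref{thm:ahopt}(ii).

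\end{document}
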